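# HOW MUCH CAN BE GAINED BY COMBINING IMPORTANCE WEIGHTS AND RESAMPLING WEIGHTS? A SHARP BOUND FOR WELL-SPECIFIED MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle estimates of the likelihood of $n$ observations are compared when the observations are drawn from the model, with no mixing or stability assumption. If any online, conditionally unbiased scheme with $K$ particles is consistent, then the plain SIR algorithm is consistent with $N\gg nK$ particles. This factor $n$ is attained by using only a power $\alpha\in[\frac12,1)$ of the weights for resampling. Over countable-state models with binary transitions, whose filter has bounded Rényi entropy of order $\alpha$, this rule is minimax optimal among all such schemes. It needs $N\gg n^{\alpha/(1-\alpha)}$ particles, whereas SIR needs $N\gg n^{1/(1-\alpha)}$. The upper bound extends to general state spaces under local regularity conditions. A polynomial gain over SIR is also proved for random tree codes on a binary symmetric channel, at every rate $1/r$ below capacity.

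## INTRODUCTION

Let $(X_k,Y_k)$, $k=1,\dots,n$, be hidden states and observations in standard Borel spaces, with $X_0=x_0$ fixed. Given everything that precedes it,

- the state $X_k$ has distribution $P_k(X_{k-1},dx)$,
- and the observation $Y_k$ has density $g_k(X_k,y)$ with respect to a $\sigma$-finite measure.

Both $P_k$ and $g_k$ may depend on $Y_{1:k-1}$. Since the state may be a whole path, the Markov structure is no restriction. With $g_k(x)=g_k(x,Y_k)$, the associated Feynman–Kac distributions are
$$\gamma_0=\delta_{x_0},\qquad \gamma_k=g_k\,(\gamma_{k-1}P_k),\qquad Z_k=\langle\gamma_k,1\rangle,\qquad \mu_k=\gamma_k/Z_k .$$
The quantity to be estimated is the likelihood $Z_n$. Throughout, the model is *well specified*: $Y=Y_{1:n}$ is drawn from it, and errors are averaged over $Y$.

The SIR algorithm uses the whole weight $g_k$ for resampling. Following Liu [15, Section 3.4.4], Le Gland [14] factorizes the weight as $W^{\rm imp}W^{\rm red}$, resamples with the second factor and lets the particles carry the first. He proves a central limit theorem at fixed $n$, and proposes to let the factorization depend on the current particle approximation. This leaves open how much any factorization can save, and which one should be used. Three results are proved here.

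- **The saving is at most a factor $n$.** In every well-specified model, SIR with $N\gg nK$ particles is consistent as soon as some online, conditionally unbiased scheme with $K$ particles is (Theorem 3.2). The competitor may use unlimited computation.
- **Fractional weights attain this factor and are minimax optimal.** Take the countable-state models with binary transitions whose filter has bounded Rényi entropy of order $\alpha\in[\frac12,1)$. For $16N\le2^{n/2}$, resampling with the power $\alpha$ has worst-case error of order $1\wedge nN^{-(1-\alpha)/\alpha}$. No online unbiased scheme improves on this order, and SIR has worst-case error of order $1\wedge nN^{-(1-\alpha)}$ (Theorem 5.1). With the square root, the required number of particles drops from order $n^2$ to order $n$.
- **A polynomial gain occurs in a classical model.** For random tree codes on a binary symmetric channel, at any rate $1/r$ below capacity, SIR needs a strictly larger power of $n$ than a suitable fractional rule (Theorem 6.1).

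Existing comparisons of resampling rules mostly optimize a one-step variance [8, 18], or keep the horizon fixed [6, 14]. Long-horizon bounds typically assume mixing or bounded potentials [4, 12, 19]. Golowich et al. [10] bound the sampling error of SMC by $\chi^2$ and coverage coefficients. They also prove a worst-case lower bound of order $\log n/\log\log n$ on the number of particles for methods without lookahead. I know of no earlier result that compares SIR, model by model, with all online schemes, or that proves optimality of a fractional rule.

Several ingredients are borrowed. Truncating a density ratio along the target is the method of Chatterjee and Diaconis [5]. The second-moment recursion of Section 4 is of the type used in [1, 4, 12], and resampling by cells comes from the weighted ensemble method [11]. The power $1/(1+\rho)$ and the coding bounds of Section 6 come from sequential decoding [2, 9, 13].

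Section 1 defines the schemes. Section 2 gives a condition that all of them must satisfy, and Section 3 deduces the comparison with SIR. Fractional weights are analyzed in Section 4, shown to be optimal in Section 5, and applied to tree codes in Section 6. The scope of the results is discussed in the Conclusion.

The following notation is used throughout. The predictor is $\eta_k=\mu_{k-1}P_k$, the law of $X_{1:n}$ given $Y$ is $\pi$, and its marginals are $\pi_k$. With $\bar g_k=g_kZ_{k-1}/Z_k$,
$$\pi_k=h_k\,\eta_k,\qquad\text{where}\qquad h_n=\bar g_n,\quad h_k=\bar g_k\,P_{k+1}h_{k+1}.$$
The same symbols denote the path-space versions of $\gamma_k,\mu_k,\eta_k$. Conditional laws and densities are chosen jointly measurable.

## 1. ONLINE SCHEMES AND COMBINED SCHEMES

Let $\omega_1,\dots,\omega_n$ be independent random seeds, independent of the states and observations. Put $\mathcal F_k=\sigma(Y,\omega_{1:k})$ and $\mathcal G_k=\sigma(Y_{1:k},\omega_{1:k})$. An **online scheme** with $N$ particles is a sequence
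$$\Gamma_k=\sum_{i=1}^Nu_k^i\,\delta_{\xi_k^i},\qquad \gamma_k^N=g_k\,\Gamma_k,\qquad \gamma_0^N=\delta_{x_0},$$
such that

- the positions $\xi_k^i$ and the weights $u_k^i\ge0$ are functions of $Y_{1:k-1}$ and $\omega_{1:k}$,
- and $\mathbb E[\Gamma_k\mid\mathcal F_{k-1}]=\gamma_{k-1}^NP_k$.

Thus unbiasedness is part of the definition, and $\mathbb E[\gamma_k^N\mid Y]=\gamma_k$. The class covers every unbiased resampling method, every adaptive choice of resampling times or factorizations, and marginal particle filters. Proposals that use $Y_k$ are treated in Remark 3.3.

A **combined scheme** is the following special case. The first particles are i.i.d. from $P_1(x_0,\cdot)$, with weights $1/N$. At time $k$, a $\mathcal G_k$-measurable probability vector $(w_k^i)$ is chosen, with $w_k^i>0$ whenever $u_k^ig_k(\xi_k^i)>0$. Then, independently for $j=1,\dots,N$, a parent $\tau\sim(w_k^i)$ is drawn and
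$$\xi_{k+1}^j\sim P_{k+1}(\xi_k^\tau,\cdot),\qquad u_{k+1}^j=\frac{u_k^\tau\,g_k(\xi_k^\tau)}{N\,w_k^\tau}.$$
If all weights vanish, they remain zero. Keeping the ancestral lines gives an online scheme on path space. The algorithm of [14] has $w_k^i\propto W_k^{\rm red}$. The SIR algorithm has
$$w_k^{1,i}=u_k^i\,g_k(\xi_k^i)/Z_k^N,\qquad\text{where}\qquad Z_k^N=\langle\gamma_k^N,1\rangle .$$

Let $L_k=Z_k^N/Z_k$. The error of a scheme is
$$\mathcal E=\mathbb E\,\psi(L_n-1),\qquad \psi(t)=\begin{cases}t^2,&|t|\le1,\\2|t|-1,&|t|>1.\end{cases}$$
Since $L_n\ge0$ and $\mathbb EL_n=1$, one has $\mathcal E\le4$, and $\mathcal E\to0$ if and only if $L_n\to1$ in probability. A sequence of schemes with this property is called *consistent*. The function $\psi$ is convex and satisfies
$$\psi(s+t)\le2s^2+4|t|,\qquad t\le2\psi(t-1)\ \ (t\ge2),\qquad \psi(t-1)\le2t+1\ \ (t\ge0).\tag{1}$$
The first bound follows from $\psi(s+t)\le2\psi(s)+2\psi(t)$.

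**Lemma 1.1.** *For every online scheme, $(L_k)$ is a $(\mathcal G_k)$-martingale.*

*Proof.* Given $Y_{1:k-1}$ and $\omega_{1:k}$, the observation $Y_k$ has density $p(y)=\langle\eta_k,g_k(\cdot,y)\rangle$, and $Z_k=Z_{k-1}\,p(Y_k)$. Hence
$$\mathbb E[L_k\mid Y_{1:k-1},\omega_{1:k}]=\frac1{Z_{k-1}}\int_{\{p>0\}}\langle\Gamma_k,g_k(\cdot,y)\rangle\,dy\le\frac{\langle\Gamma_k,1\rangle}{Z_{k-1}} .$$
Given $\mathcal G_{k-1}$, the right side has expectation $L_{k-1}$. So $(L_k)$ is a supermartingale with constant mean, hence a martingale. ∎

## 2. A NECESSARY CONDITION FOR EVERY ONLINE SCHEME

An accurate scheme must have placed particles, at all times simultaneously, where the smoother will later be.

**Lemma 2.1.** *Consider an online scheme, a level $a>0$, and an event $A\in\mathcal F_n$ contained in $\{L_n\le a\}$. Let $\Lambda_k$ be finite measures, depending on $Y$, such that*
$$\mathbb E\Big[1_A\sum_i\delta_{\xi_k^i}\Bigm| Y\Big]\le\Lambda_k .$$
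*Let $r_k$ be the density of the absolutely continuous part of $\Lambda_k$ with respect to $\eta_k$. Then*
$$\mathbb P\big(h_k(X_k)>2a\,r_k(X_k)\text{ for some }k\big)\le16\,\mathbb E[L_n\,1_{A^c}].$$

*Proof.* A general scheme has no genealogy, so it is first lifted to path space with backward kernels, as in [7]. Let $\gamma^N_{1:1}=\gamma_1^N$. Given $\gamma^N_{1:k-1}$, with last marginal $\gamma^N_{k-1}$, disintegrate
$$\gamma^N_{1:k-1}(dx_{1:k-1})\,P_k(x_{k-1},dx_k)=(\gamma^N_{k-1}P_k)(dx_k)\,\overleftarrow P_k(x_k,dx_{1:k-1}),$$
and set $\gamma^N_{1:k}=\gamma^N_k(dx_k)\overleftarrow P_k(x_k,dx_{1:k-1})$. The kernel $\overleftarrow P_k$ is $\mathcal F_{k-1}$-measurable, so induction gives $\mathbb E[\gamma^N_{1:n}\mid Y]=Z_n\pi$. The measure $\gamma^N_{1:n}$ has mass $Z_n^N$, and charges only paths whose $k$-th coordinate is one of the $\xi_k^i$, for every $k$.

The measure $\pi'=\mathbb E[1_A\gamma^N_{1:n}\mid Y]/Z_n$ is at most $\pi$. Write $\pi'=(1-f)\pi$, where $f=f(X_{1:n},Y)\in[0,1]$ and $\mathbb Ef=\mathbb E[L_n1_{A^c}]$. Put $f_k=\mathbb E[f\mid X_k,Y]$. The $k$-th marginal of $\pi'$ equals $(1-f_k)h_k\eta_k$. It is at most $a\Lambda_k$, because $L_n\le a$ on $A$. Therefore $(1-f_k)h_k\le a\,r_k$ holds $\eta_k$-almost everywhere, and the event in the statement implies $\max_kf_k>\frac12$ almost surely.

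This maximum is controlled by Rota's argument [17]. Let $f^*=\max_j\mathbb E[f\mid X_{1:j},Y]$. Given $Y$, the states form a Markov chain, so
$$f_k=\mathbb E\big[\,\mathbb E[f\mid X_{1:k},Y]\bigm| X_{k:n},Y\big]\le\mathbb E[f^*\mid X_{k:n},Y].$$
The right side is a reversed martingale. Doob's weak and strong $L^2$ inequalities give
$$\mathbb P(\max_kf_k>\tfrac12)\le4\,\mathbb E(f^*)^2\le16\,\mathbb Ef^2\le16\,\mathbb Ef.\qquad∎$$

**Corollary 2.2.** *(a) Suppose that the state spaces are countable. For every online scheme with $N$ particles there are sets $\mathcal L_k$ of at most $8N$ states, depending only on $Y_{1:k-1}$, such that*
$$\mathbb P\big(X_k\notin\mathcal L_k\text{ and }\pi_k(\{X_k\})\ge\tfrac12\text{ for some }k\big)\le32\,\mathcal E.$$
*(b) In any model, SIR satisfies $\mathbb P(\max_kh_k(X_k)>8N)\le160\,\mathcal E$.*

*Proof.* For (a), take $a=2$, $A=\{L_n\le2\}$ and $\Lambda_k=\mathbb E[\sum_i\delta_{\xi_k^i}\mid Y]$. This measure has mass $N$ and depends only on $Y_{1:k-1}$. Let $\mathcal L_k=\{x:\Lambda_k(\{x\})\ge\frac18\}$. The event in (a) implies $\pi_k(\{X_k\})>4\Lambda_k(\{X_k\})$ for some $k$, and $\mathbb E[L_n1_{A^c}]\le2\mathcal E$ by (1).

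For (b), take $a=2$ and $A=\{L_n\le2,\ \min_kL_k\ge\frac12\}$. For SIR, $\mathbb E[L_{k-1}\sum_i\delta_{\xi_k^i}\mid Y]=N\eta_k$, so $\Lambda_k=2N\eta_k$ is admissible. By Lemma 1.1, $\psi(L_k-1)$ is a submartingale, so $\mathbb P(\min_kL_k<\frac12)\le4\mathcal E$. Thus $\mathbb E[L_n1_{A^c}]\le2\mathcal E+8\mathcal E$. ∎

## 3. COMPARISON WITH THE SIR ALGORITHM

Lemma 2.1 is combined with the following auxiliary estimate, which involves the same ratios $h_k(X_k)$.

**Proposition 3.1.** *Let $S=\sum_{k=1}^nh_k(X_k)$ and $\kappa\in(0,1]$. Every combined scheme with $w_k^i\ge\kappa\,w_k^{1,i}$ for all $k,i$ satisfies*
$$\mathcal E\le48\ \mathbb E\Big[1\wedge\frac S{\kappa N}\Big].$$

*Proof.* Work with ancestral lines. For $f=f(X_{1:n},Y)\in[0,1]$, let $f_k=\mathbb E[f\mid X_{1:k},Y]$, viewed as a function of the path. Set
$$M_0^f=\langle\pi,f\rangle,\qquad M_k^f=\langle\Gamma_k,h_kf_k\rangle/Z_{k-1}.$$
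Since $h_kf_k=\bar g_kP_{k+1}(h_{k+1}f_{k+1})$, this is a nonnegative $(\mathcal F_k)$-martingale. Given $\mathcal F_{k-1}$, the variable $M_k^f$ is a sum of $N$ i.i.d. terms, and $u_k^i/Z_{k-1}\le L_{k-1}/(\kappa N)$. Hence
$$\mathbb E[(M_k^f-M_{k-1}^f)^2\mid\mathcal F_{k-1}]\le\frac{L_{k-1}}{\kappa N}\ \frac{\mathbb E[\langle\Gamma_k,h_k^2f_k^2\rangle\mid\mathcal F_{k-1}]}{Z_{k-1}} .$$
Let $\sigma=\inf\{k:L_k>2\}$ and $\tau=\sigma\wedge n$. Summing over $k\le\tau$ gives
$$\mathbb E(M_\tau^f-M_0^f)^2\le\frac2{\kappa N}\sum_k\mathbb E\langle\eta_k,h_k^2f_k\rangle=\frac2{\kappa N}\,\mathbb E[Sf].$$

Take $f=1_{\{S\le\kappa N\}}$, and put $\Delta_1=\mathbb E[Sf]/(\kappa N)$ and $\Delta_2=\mathbb E[1-f]$. Then $\Delta=\Delta_1+\Delta_2$ is the expectation in the statement. The martingale $M=M^f+M^{1-f}$ starts at $1$ and ends at $L_n$. Since $\mathbb E|M_\tau^{1-f}-M_0^{1-f}|\le2\Delta_2$, (1) yields
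$$\mathbb E\,\psi(M_\tau-1)\le4\Delta_1+8\Delta_2\le8\Delta .$$

It remains to remove the stopping. By Lemma 1.1,
$$L_\tau=\mathbb E[L_n\mid\mathcal G_\tau]=\mathbb E[M_\tau\mid\mathcal G_\tau],$$
so $\mathbb E\psi(L_\tau-1)\le8\Delta$ by Jensen's inequality. With (1), this gives
$$\mathbb E[L_n1_{\{\sigma\le n\}}]=\mathbb E[L_\sigma1_{\{\sigma\le n\}}]\le16\Delta,\qquad \mathbb P(\sigma\le n)\le8\Delta .$$
On $\{\sigma>n\}$ one has $L_n=M_\tau$. On $\{\sigma\le n\}$, use $\psi(L_n-1)\le2L_n+1$. Altogether $\mathcal E\le8\Delta+32\Delta+8\Delta$. ∎

**Theorem 3.2.** *In any well-specified model, consider any online scheme with $K$ particles, with likelihood ratio $L_n'$ and error $\mathcal E'$. For every $a>0$, the SIR algorithm with $N$ particles satisfies*
$$\mathcal E\le768\ \mathbb E[L_n'1_{\{L_n'>a\}}]+96\,a\,\frac{nK}N.$$
*In particular,*
$$\mathcal E\le1536\,\mathcal E'+192\,\frac{nK}N.\tag2$$

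*Proof.* Apply Lemma 2.1 to the competing scheme, with $A=\{L_n'\le a\}$ and $\Lambda_k=\mathbb E[\sum_i\delta_{\xi_k^i}\mid Y]$. Outside an event of probability at most $16\,\mathbb E[L_n'1_{A^c}]$, one has $S\le2a\sum_kr_k(X_k)$.

The function $r_k$ depends only on $Y_{1:k-1}$, and given $Y_{1:k-1}$ the state $X_k$ has law $\eta_k$. Hence $\mathbb E\,r_k(X_k)=\mathbb E\langle\eta_k,r_k\rangle\le K$, and
$$\mathbb E[1\wedge S/N]\le16\,\mathbb E[L_n'1_{A^c}]+2a\,nK/N .$$
Proposition 3.1 with $\kappa=1$ concludes. For (2), take $a=2$ and use (1). ∎

The competitor need not even be consistent. If its likelihood ratios are uniformly integrable, then SIR with $N\gg nK$ is consistent. In the other direction, suppose that SIR needs exponentially many particles in some dimension parameter, with $n$ polynomial in that parameter. Then so does every online scheme.

**Remark 3.3** (proposals using the current observation). Write $R_k(x,dx')=P_k(x,dx')g_k(x')$. Suppose only that $\gamma_k^N$ is a $\mathcal G_k$-measurable nonnegative measure on $K$ points, with $\mathbb E[\gamma_k^N\mid\mathcal F_{k-1}]=\gamma^N_{k-1}R_k$. The shifted states $X_k'=X_{k-1}$ form a model with $g_k'=R_k1$ and $P'_{k+1}=R_k/g_k'$. For this model, $\Gamma_k'=\gamma^N_{k-1}$ is an online scheme. Its estimate is $\mathbb E[Z_n^N\mid\mathcal F_{n-1}]$, whose error is no larger than that of $Z_n^N$. So (2) holds for these competitors too, with SIR replaced by the fully adapted auxiliary particle filter [16].

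**Remark 3.4** (arbitrary data). No such comparison holds for an arbitrary fixed sequence of potentials. Take a constant state, uniform on $\{0,1\}$, with $g_1=(1,\delta)$ and $g_2=(0,1)$. Without resampling, $K$ particles give relative variance $1/K$. As $\delta\to0$, SIR returns $0$ with probability tending to $1-2^{-N}$.

## 4. PARTICLE APPROXIMATION WITH FRACTIONAL RESAMPLING WEIGHTS

Partition each state space into countably many measurable cells, and let $[x]$ denote the cell of $x$. Fix $\alpha\in[\frac12,1)$ and put
$$\rho=\frac{1-\alpha}\alpha\in(0,1].$$
The **fractional rule** selects a cell with probability proportional to the power $\alpha$ of its total weight. It then selects a particle in that cell in proportion to its weight:
$$w_k^{\alpha,i}=\frac{u_k^i\,g_k(\xi_k^i)\ \gamma_k^N([\xi_k^i])^{\alpha-1}}{\sum_b\gamma_k^N(b)^\alpha},\tag3$$
with $w_k^{\alpha,i}=0$ for a particle of zero weight. This is a factorization depending on the current approximation, as proposed in [14]. It requires no evaluation of transition densities.

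Its performance is governed by Arimoto's conditional Rényi entropy [3] of the cell of $X_k$,
$$H_k=\frac1\rho\log\mathbb E\Big[\Big(\sum_b\mu_k(b)^\alpha\Big)^{1/\alpha}\Big],\qquad H_0=0 .$$
If $H_k<\infty$, let $q_k(b)\propto\mu_k(b)^\alpha$ be the tilted probability on cells. Since $1-\alpha\rho=\alpha$, a direct computation and Hölder's inequality give
$$e^{\rho H_k}=\mathbb E\big[q_k([X_k])^{-\rho}\big]\le\mathbb E\big[q'([X_k])^{-\rho}\big]\tag4$$
for every probability $q'$ on cells that depends only on $Y_{1:k}$.

Two one-step conditions are needed, with constants $c,d\ge1$ and for every $k$:

- **(R1)** $P_k(x,\cdot)\le c\,P_k(x',\cdot)$ whenever $[x]=[x']$,
- **(R2)** $\mathbb E[J_k(X_{k-1},X_k)^\rho\mid X_{k-1},Y_{1:k-1}]\le d^\rho$, where $J_k(x,z)=g_k(z)\big/P_k(g_k1_{[z]})(x)$.

For a countable state space with singleton cells, (R1) holds with $c=1$, and $J_k(x,z)=1/P_k(x,\{z\})$. Then (R2) holds if each state has at most $d$ successors, by concavity of $t^{1-\rho}$.

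**Theorem 4.1.** *In a well-specified model satisfying (R1) and (R2), every combined scheme with $w_k^i\ge\kappa\,w_k^{\alpha,i}$ for all $k,i$ satisfies*
$$\mathcal E\le10\,\Big(\frac{c^2d}{\kappa N}\Big)^{\rho}\ \sum_{k=0}^{n-1}e^{\rho H_k}.$$

*Proof.* Assume that these entropies are finite. Let $m_k=\gamma_k^N/Z_k$, viewed on path space through the ancestral lines. Put $\zeta_k(b)=m_k(b)/\mu_k(b)$. Cells with $\mu_k(b)=0$ almost surely carry no weight and are ignored.

*Step 1: the carried weights.* A particle whose parent lies in the cell $b$ at time $k-1$ has $u_k^i/Z_{k-1}\le m_{k-1}(b)^{1-\alpha}\sum_{b'}m_{k-1}(b')^\alpha/(\kappa N)$. Dropping the index $k-1$, this bound equals
$$\frac{\mu(b)}{\kappa N\,q(b)}\sum_{b'}q(b')\,\zeta(b)^{1-\alpha}\zeta(b')^\alpha .$$
The inequality between arithmetic and geometric means gives
$$\frac{u_k^i}{Z_{k-1}}\le\frac{\mu(b)}{\kappa N\,q(b)}\ \bar\zeta(b),\qquad \bar\zeta(b)=(1-\alpha)\zeta(b)+\alpha\sum_{b'}q(b')\zeta(b').\tag5$$
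The point is that $\bar\zeta(b)$ is a convex combination of the $\zeta(b')$, with coefficients depending only on $Y$.

*Step 2: second moments.* Define the path functionals
$$s_k=\frac{c^2\,J_k(x_{k-1},x_k)}{\kappa N\,q_{k-1}([x_{k-1}])},\qquad \Pi_k=\prod_{j\le k}(1+s_j).$$
Let $\mathcal C_k$ be the class of nonnegative functions $G$ of the state $x_k$ such that $G(x)\le c\,G(x')$ whenever $[x]=[x']$. It contains the constants and the indicators of cells. By (R1), it also contains $P_{k+1}F$ for every $F\ge0$. The claim is that
$$\mathbb E[\langle m_k,f\rangle\langle m_k,G\rangle\mid Y]\le\langle\mu_k,G\rangle\,\langle\mu_k,f\,\Pi_k\rangle\tag6$$
for every path functional $f\ge0$ and every $G\in\mathcal C_k$, both allowed to depend on $Y$. This is clear for $k=0$. Assume it at time $k-1$, and expand the product as a sum over pairs of particles.

Given $\mathcal F_{k-1}$, pairs of distinct particles contribute at most
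$$\langle m_{k-1},P_k(\bar g_kf)\rangle\,\langle m_{k-1},P_k(\bar g_kG)\rangle.$$
Since $P_k(\bar g_kG)\in\mathcal C_{k-1}$, the expectation of this product given $Y$ is at most $\langle\mu_k,G\rangle\langle\mu_k,f\,\Pi_{k-1}\rangle$.

For the diagonal terms, let $x\in b$ and let $z$ be a state at time $k$. By (R1) and $G\in\mathcal C_k$,
$$\langle\mu_k,G\rangle\ge\frac{\mu_{k-1}(b)}c\,P_k(\bar g_kG)(x)\ge\frac{\mu_{k-1}(b)}{c^2}\,G(z)\,P_k(\bar g_k1_{[z]})(x).$$
Thus $\mu_{k-1}(b)\,\bar g_k(z)G(z)\le c^2J_k(x,z)\langle\mu_k,G\rangle$. Combined with (5), this bounds the diagonal contribution, given $\mathcal F_{k-1}$, by
$$\langle\mu_k,G\rangle\sum_b\bar\zeta(b)\ \langle m_{k-1},1_b\,P_k(\bar g_kfs_k)\rangle .$$
Apply the induction hypothesis to each term, with indicators of cells in place of $G$. The expectation given $Y$ is at most $\langle\mu_k,G\rangle\langle\mu_k,f\,\Pi_{k-1}s_k\rangle$. Adding the two contributions proves (6).

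*Step 3: truncation.* Let $s=\sum_{k=1}^ns_k$ and $f=1_{\{s\le1\}}$, so that $f(\Pi_n-1)\le2sf$. The path-space version of $\mu_n$ is $\pi$, and (6) with $G=1$ gives
$$\operatorname{var}(\langle m_n,f\rangle\mid Y)\le\langle\pi,f\,\Pi_n\rangle-\langle\pi,f\rangle^2\le2\langle\pi,sf\rangle+\langle\pi,1-f\rangle .$$
Write $L_n=\langle m_n,f\rangle+\langle m_n,1-f\rangle$, center both terms given $Y$, and use (1). With $s$ evaluated along the hidden path,
$$\mathcal E\le4\,\mathbb E[sf]+10\,\mathbb E[1-f]\le10\,\mathbb E[1\wedge s]\le10\sum_k\mathbb E\,s_k^\rho .$$
Finally, (R2) and (4) give $\mathbb E\,s_k^\rho\le(c^2d/\kappa N)^\rho e^{\rho H_{k-1}}$. ∎

**Remark 4.2** (a fixed factorization). Replace $\gamma_k^N([\xi_k^i])$ by $\mu_k([\xi_k^i])$ in the numerator of (3), and renormalize. Then (5) holds with $\bar\zeta(b)=\sum_{b'}q(b')\zeta(b')$, so the theorem is unchanged. Suppose that the state is a word of independent fair bits, with singleton cells. Then $\mu_k(\{x\})$ is proportional to the product of the $g_j$ along $x$, and this variant is exactly the algorithm of [14] with $W_k^{\rm red}=g_k^\alpha$ and $W_k^{\rm imp}=g_k^{1-\alpha}$.

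**Remark 4.3** (unknown $\alpha$). Let $j_0=\lceil\log n\rceil$, and average the rules (3) over the powers $\frac12+\frac j{2j_0}$, $0\le j\le j_0$. The last of these rules is SIR. Theorem 4.1 and Proposition 3.1 then apply with $\kappa=1/(j_0+1)$. By (4) and Jensen's inequality, a bound on $H_k$ and condition (R2) both persist when $\alpha$ increases. Suppose that (R1), (R2) and $\sup_kH_k<\infty$ hold for some unknown $\alpha$. Rounding $\alpha$ up to the grid changes $n^{\alpha/(1-\alpha)}$ by a bounded factor, so this single scheme is consistent when $N\gg n^{\alpha/(1-\alpha)}\log n$.

The entropy condition says only that the state can be tracked, as the next statement illustrates.

**Corollary 4.4.** *Let $X_k=F(X_{k-1})+W_k$ in $\mathbb R^D$ and $Y_k=\Phi(X_k)+V_k$, with $F,\Phi$ Lipschitz and independent i.i.d. noise sequences. Assume that $V_k$ is nondegenerate Gaussian, and that $W_k$ has a Lipschitz log-density and moments of all orders. Assume that some estimator $\hat X_k(Y_{1:k})$ satisfies $\sup_k\mathbb E|X_k-\hat X_k|^p<\infty$, for some $p>0$. Then, for every $0<\rho<\min(1,p/D)$, the rule (3) with unit cubes as cells and $\alpha=1/(1+\rho)$ satisfies $\mathcal E\le C\,nN^{-\rho}$, with $C$ independent of $n$ and $N$.*

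*Proof.* The Lipschitz conditions give (R1). The constant
$$\chi=\sup_{[z]=[z']}\int \frac{g_k(z,y)^2}{g_k(z',y)}\,dy$$
is finite. Concavity of $t^\rho$ and convexity of $1/t$ give $\mathbb E[J_k^\rho\mid X_{k-1}=x,X_k=z]\le(\chi/P_k(x,[z]))^\rho$. The sum $\sum_bP_k(x,b)^{1-\rho}$ is bounded in $x$ by the moment assumption, and (R2) follows. To bound $H_k$, use (4) with $q'(b)\propto(1+\operatorname{dist}(b,\hat X_k))^{-p/\rho}$. Its normalizing constant is bounded because $p/\rho>D$. ∎

The signal may be unstable here, and no forgetting property of the filter is used.

## 5. OPTIMALITY OF FRACTIONAL RESAMPLING WEIGHTS

Fix $\alpha\in[\frac12,1)$ and $H>0$. Let $\mathcal M_n$ be the class of well-specified models with $n$ observations in which

- the state spaces are countable, and each state has at most two successors,
- and $H_k\le H$ for all $k\le n$, with singleton cells.

**Theorem 5.1.** *For $16N\le2^{n/2}$, with constants depending only on $\alpha$ and $H$,*
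$$\sup_{\mathcal M_n}\ \inf_{\text{online schemes}}\mathcal E\ \asymp\ \sup_{\mathcal M_n}\ \mathcal E(\text{fractional rule})\ \asymp\ 1\wedge\frac n{N^{(1-\alpha)/\alpha}},$$
$$\sup_{\mathcal M_n}\ \mathcal E(\text{SIR})\ \asymp\ 1\wedge\frac n{N^{1-\alpha}},$$
*where all schemes have $N$ particles. Consequently, as $n\to\infty$, the fractional rule is consistent uniformly over $\mathcal M_n$ if and only if $N\gg n^{\alpha/(1-\alpha)}$, and no online scheme needs fewer particles. SIR is uniformly consistent if and only if $N\gg n^{1/(1-\alpha)}$.*

*Proof. Upper bounds.* For the fractional rule, use Theorem 4.1 with $c=1$ and $d=2$. For SIR, note that
$$h_k(X_k)\le\frac1{\mu_{k-1}(\{X_{k-1}\})\,P_k(X_{k-1},\{X_k\})}.$$
By Jensen's inequality,
$$\mathbb E\,h_k(X_k)^{1-\alpha}\le2^{1-\alpha}\,\mathbb E\sum_x\mu_{k-1}(\{x\})^\alpha\le(2e^H)^{1-\alpha}.$$
Proposition 3.1 gives $\mathcal E\le48\,n\,(2e^H/N)^{1-\alpha}$.

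*A sensor with a hidden fault.* Let $X_k=(B_1,\dots,B_k)$ be a word of independent fair bits. Choose integers $1\le\ell\le n/2$ and $m\ge n$. Let $T$ be independent of the bits and uniform on $\{\ell,\dots,\ell+2m-1\}$. The observation $Y_k$ is

- the bit $B_k$, if $k\le T-\ell$,
- a fresh fair bit, if $T-\ell<k\le T$,
- an alarm symbol together with the whole word $X_k$, if $k>T$.

Integrating out $T$ gives a model of the required form, in which $\mathbb P(T<n)\ge n/(4m)$.

After the alarm, the filter is a Dirac mass. On $\{T\ge k\}$, the word $Y_{1:k}$ is uniform whatever the value of $T$. So $T$ is conditionally uniform on at least $m$ values. Given also $T=t$, the state $X_k$ is uniform on $2^j$ words, where $j=(k-t+\ell)_+$. Each $j\in\{1,\dots,\ell\}$ corresponds to at most one $t$. Subadditivity of the power $\alpha$ gives
$$\sum_x\mu_k(\{x\})^\alpha\le1+m^{-\alpha}\sum_{j=1}^\ell2^{j(1-\alpha)}\le1+C_\alpha\,(2^{\rho\ell}/m)^\alpha .$$
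The model therefore belongs to $\mathcal M_n$ if $m=\max(n,\lceil C\,2^{\rho\ell}\rceil)$, with $C=C(\alpha,H)\ge1$ large enough. Take this $m$. On $\{T=t<n\}$, the alarm gives $\pi_{t+1}(\{X_{t+1}\})=1$.

*Lower bound for every scheme.* Let $\ell$ be minimal with $2^\ell\ge8N$, so that $\ell\le n/2$. Given $T=t$ and $Y_{1:t}$, the state $X_{t+1}$ is uniform on $2^{\ell+1}\ge16N$ words. It therefore lies outside the set $\mathcal L_{t+1}$ of Corollary 2.2(a) with probability at least $\frac12$. Hence $32\,\mathcal E\ge n/(8m)$, and $m$ is at most a constant times $\max(n,N^\rho)$.

*Lower bound for SIR.* Let instead $\ell$ be minimal with $2^\ell\ge(8N)^\alpha$, so that again $\ell\le n/2$. Given $T=t<n$, with probability $\frac12$ the first faulty report $Y_{t-\ell+1}$ differs from $B_{t-\ell+1}$. In that case the pair $(X_t,Y_{1:t})$ is incompatible with $T>t$, so $\mu_t(\{X_t\})\le2^{-\ell}/m$. It follows that
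$$h_{t+1}(X_{t+1})\ge m\,2^{\ell+1}\ge2\cdot2^{\ell/\alpha}>8N .$$
Corollary 2.2(b) gives $160\,\mathcal E\ge n/(8m)$, and now $m$ is at most a constant times $\max(n,N^{1-\alpha})$. ∎

**Remark 5.2.** The ratio of the two thresholds is exactly $n$, for every $\alpha$. So the factor $n$ in Theorem 3.2 cannot be replaced by any $o(n)$. By Remark 4.2, it is already attained by the algorithm of [14] with the fixed factorization $g_k=g_k^{1-\alpha}\,g_k^\alpha$.

## 6. APPLICATION TO TREE CODES

The preceding models depend on $n$ and $N$. The next one does not, and its weights are bounded above and below.

Again let $X_k$ be a word of $k$ independent fair bits. Each node of the binary tree carries an independent uniform label in $\{0,1\}^r$. These labels form the code, which is known to all schemes. The observation $Y_k$ is the label of $X_k$, with each bit flipped independently with probability $\varepsilon\in(0,\frac12)$. The previous results are applied for each code, and errors are averaged over the code.

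Write $\mathsf H(p)$ for the binary entropy and $\mathsf D(p)$ for the relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(\varepsilon)$. Put
$$\varphi_\alpha=\varepsilon^\alpha+(1-\varepsilon)^\alpha,\qquad \mathsf H_\alpha=\frac{\log\varphi_\alpha}{1-\alpha},\qquad \mathsf H^*=\Big(1-\frac1r\Big)\log2 .$$
Assume that the rate $1/r$ is below capacity, that is, $\mathsf H(\varepsilon)<\mathsf H^*$. As $\alpha$ goes from $0$ to $1$, $\mathsf H_\alpha$ decreases strictly from $\log 2$ to $\mathsf H(\varepsilon)$. Define $\alpha^*$ by $\mathsf H_{\alpha^*}=\mathsf H^*$, and let $\beta^*=\alpha^*/(1-\alpha^*)$. The case $\alpha^*<\frac12$ is that of rates below the cutoff rate of sequential decoding.

**Theorem 6.1.** *For this model, with singleton cells and $n\to\infty$:*

*(i) If $\alpha\in[\frac12,1)$ and $\alpha>\alpha^*$, the fractional rule is consistent when $N\gg n^{\alpha/(1-\alpha)}$. So is its variant in Remark 4.2.*

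*(ii) If $\beta<\beta^*$, no online scheme with $N\le n^\beta$ is consistent.*

*(iii) There is $\beta>\max(1,\beta^*)$ such that SIR with $N\le n^\beta$ is not consistent.*

*Proof of (i).* This is Gallager's computation [9]. Write $1/q_k(\{X_k\})=1+\sum_{j=1}^kV_j$. Here $V_j$ sums the $\alpha$-th powers of the likelihood ratios, relative to $X_k$, of the $2^{j-1}$ words that share exactly their first $k-j$ bits with $X_k$. Let $W$ be the likelihood of the last $j$ observations along the true path.

Averaging $V_j$ over the labels off the true path gives $2^{j-1}(\varphi_\alpha/2)^{rj}W^{-\alpha}$. Moreover $\mathbb E\,W^{-\alpha\rho}=\varphi_\alpha^{rj}$. By Jensen's inequality,
$$\mathbb E\,V_j^\rho\le z^j,\qquad z=\exp\big(\rho\,r\,(\mathsf H_\alpha-\mathsf H^*)\big)<1 .$$
So the average of $e^{\rho H_k}$ over the code is at most $1/(1-z)$, and Theorem 4.1 applies.

The same bound shows that the first half of the path is identified. If $\pi_k(\{X_k\})<\frac12$ for some $k\le n/2$, the words of length $n$ that leave the true path by time $n/2$ have total likelihood ratio above $1$. Then $\sum_{j>n/2}V_j>1$ at time $n$. By Markov's inequality,
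$$\mathbb P\big(\pi_k(\{X_k\})\ge\tfrac12\text{ for all }k\le n/2\big)\to1.\tag7$$

*Proof of (ii).* The counting argument is that of Jacobs and Berlekamp [13]. Let $p^*=\varepsilon^{\alpha^*}/\varphi_{\alpha^*}\in(\varepsilon,\frac12)$. Since $\log\varphi_{\alpha^*}=(1-\alpha^*)\mathsf H(p^*)-\alpha^*\mathsf D(p^*)$,
$$\mathsf H(p^*)-\mathsf H^*=\beta^*\,\mathsf D(p^*).\tag8$$
Cut the times before $n/2$ into blocks of length $\ell\sim(1-\nu)\log n/(r\mathsf D(p^*))$, where $\nu\in(0,1)$ satisfies $(1-\nu)\beta^*>\beta$.

Consider a block ending at time $k$, and condition on the code and on all bits and observations before it. The parents of the set $\mathcal L_{k+1}$ of Corollary 2.2(a) give a list of at most $8N$ candidates for the $\ell$ bits of the block. This list is a function of the $r\ell$ bits observed in the block. So at most $8N\,2^{r\ell}$ pairs (input, output) are listed.

On the other hand, $2^\ell\binom{r\ell}t$ equally likely pairs correspond to exactly $t=\lfloor p^*r\ell\rfloor$ flips. By (8), their number is $2^{r\ell}n^{(1-\nu)\beta^*+o(1)}$, so for large $n$ at least half of them are unlisted. The conditional probability that the list misses $X_k$ is therefore at least $e^{-r\ell\mathsf D(p^*)-o(\ell)}=n^{-1+\nu-o(1)}$.

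There are $n^{1-o(1)}$ blocks, so some list misses with probability tending to one. By (7) and Corollary 2.2(a), $\liminf\mathcal E\ge1/32$.

*Proof of (iii).* Fix $\varepsilon\le\delta<p\le\frac12$. Call a block of length $\ell$ *bad* if

- the channel makes exactly $\lfloor pr\ell\rfloor$ flips in the block,
- and some path leaving the true one at the first step of the block has at most $\delta r\ell$ mismatches with the observations of the block.

The mismatch patterns off the true path are i.i.d. uniform and independent of the flips. So the two conditions are independent, and distinct blocks are independent.

The first condition has probability $e^{-r\ell\mathsf D(p)-o(\ell)}$. The second has probability at least $e^{-r\ell(\mathsf H^*-\mathsf H(\delta))_+-o(\ell)}$. To see this, cut the block into segments of a fixed length $s$, and keep the paths with at most $\delta rs$ mismatches in every segment. They form a Galton–Watson process with bounded offspring and mean $m_s=e^{rs(\mathsf H(\delta)-\mathsf H^*)+o(s)}$. By the second moment method, it survives $j$ generations with probability at least $c_s\min(1,m_s^j)/j$, with $c_s>0$. Requiring no mismatch on the first level and on the leftover levels costs a constant factor. Now let $\ell\to\infty$, and then $s\to\infty$.

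Put $I=\mathsf D(p)+(\mathsf H^*-\mathsf H(\delta))_+$ and $\theta=\log\frac{1-\varepsilon}\varepsilon$. Take $\ell\sim(1-\nu)\log n/(rI)$, with $\nu>0$ small. With probability tending to one, a bad block ends at some time $k\le n/2-1$. On the event in (7),
$$h_{k+1}(X_{k+1})\ge\frac1{\mu_k(\{X_k\})}\ge e^{\theta(\lfloor pr\ell\rfloor-\delta r\ell)}=n^{(1-\nu)\theta(p-\delta)/I+o(1)} .$$
By Corollary 2.2(b), SIR is not consistent with $N\le n^\beta$ for any $\beta<\theta(p-\delta)/I$. Two choices of $(p,\delta)$ finish the proof.

First take $p=\frac12$ and $\delta=\varepsilon$. Then $I=\theta(\frac12-\varepsilon)-\frac1r\log2$, so $\theta(p-\delta)/I>1$.

Next take $p=p^*$, and $\delta\in(\varepsilon,p^*)$ with $\mathsf H(\delta)=\mathsf H^*$. Then $I=\mathsf D(p^*)$. The function $\mathsf H+\mathsf D$ is affine with slope $\theta$, so (8) gives
$$\frac{\theta(p^*-\delta)}I=\beta^*+1-\frac{\mathsf D(\delta)}{\mathsf D(p^*)}>\beta^*.\qquad∎$$

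Below the cutoff rate, the square-root rule is thus consistent with $N\gg n$, while SIR needs a higher power of $n$. Between the cutoff rate and capacity, fractional rules approach the best exponent $\beta^*$ of all online schemes, and SIR does not.

## 7. CONCLUSION

For likelihood estimation in well-specified models, the value of combining importance weights and resampling weights is determined up to constants in the worst case. No online unbiased scheme saves more than a factor $n$ over SIR, and a fractional power of the weights can save that whole factor. The power that is minimax optimal is the order $\alpha\in[\frac12,1)$ at which the Rényi entropy of the filter is assumed bounded. By Remark 4.3, a mixture of powers adapts to an unknown order at the cost of a factor $\log n$.

The comparison does not cover methods that look ahead in the data, or that move particles by Markov chain Monte Carlo steps. It also fails for arbitrary data, by Remark 3.4. Condition (R1) excludes typical models with Gaussian transition noise, and it remains open whether Theorem 4.1 extends to them. For tree codes, the exponent of SIR has only been bounded from below.
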